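\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ds}{d_{\mathrm{safe}}}
\newcommand{\om}{\bar\omega}
\newcommand{\ub}{\underline u}
\newcommand{\TT}{\mathbb T}
\newcommand{\RR}{\mathbb R}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\sloppy

\title{Continuous Safety Filters Cannot Beat Blind Loitering: Exact
Heading-Free Margins for Teams of Identical Unicycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A safety filter that is certified by a test on distances alone must
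work for every initial heading. This paper determines how small those
distances can be for identical unicycles with bounded turn-rate,
bounded acceleration, a positive minimum speed, and a common initial
speed. Let $\Lambda$ be the farthest a robot gets from its starting
point while braking and turning at full rate. A controller whose
trajectories depend continuously on the initial headings can be safe
for all headings if and only if every robot starts at least $\Lambda$
from the obstacle and the geofence, and every pair starts at least
$\ds+2\Lambda$ apart, where $\ds$ is the required separation. Braking
and turning blindly already achieves these margins. The same lower
bound holds for discontinuous feedback with Krasovskii solutions, and
for barrier inequalities that are continuous in the state, affine in
the inputs, and feasible near their safe set. A stored decision does
help. For two robots, one bit attains the optimum over all controllers,
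which at constant speed and turning radius $R$ is
$(\ds^2+4R\ds)^{1/2}$ instead of $\ds+4R$. However, if $\nu$ disjoint
pairs start closer than $\ds+2\Lambda$, at least $\nu+1$ continuous
modes are needed, and exponentially many in $\nu$ if the mode is chosen
from headings known to a fixed tolerance.
\end{abstract}

\section{Introduction}

\subsection{Motivation and Background}

\IEEEPARstart{R}{obots} that circle a target must stay clear of it, of
the mission boundary, and of one another, often without being able to
stop. Singh \emph{et al.}~\cite{source} enforce these three
requirements with a higher-order control-barrier-function quadratic
program (HOCBF-QP) acting on acceleration and turn-rate. Their robots
measure only the range to the target, and they notice a non-neighbouring
teammate only when it enters a sensing radius $R_s$. The initialization
and activation conditions of \cite[Assumption~4]{source} are accordingly
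\emph{heading-free}: they restrict distances and allow every heading.

With large barrier gains, those conditions accept distances arbitrarily
close to the constraints. The safety theorem then rests on the
hypothesis that the actuators keep the program feasible
\cite[Assumption~5]{source}. It is natural to ask how far better
barriers, faster estimators, or more communication could reduce the
distances for given actuators. This paper answers that question exactly
for controllers with continuous closed loops, and then counts the
discrete decisions needed to do better.

\subsection{Related Work}

Sufficient margins are well known. The reserved discs of Pallottino
\emph{et al.}~\cite{pallottino} and the all-turn-left manoeuvre of
Lalish and Morgansen~\cite{lalish} protect constant-speed vehicles of
turning radius $R$ that start $\ds+4R$ apart. Squires \emph{et
al.}~\cite{squires18} build control barrier functions
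(CBFs)~\cite{ames,xiao} from such evasive manoeuvres, and
in~\cite{squires21} they obtain a filter whose sensing radius is
essentially this same distance. The constructions in
Sections~\ref{ssec:spiral} and~\ref{ssec:filter} add braking to these
ideas. The new part is the converse, which shows that no other
continuous design can use a smaller distance.

Optimal control gives much smaller margins for a pair of
vehicles~\cite{merz}, but its manoeuvres jump between left and right
turns. That a continuous system cannot always make such a choice in time
is Buridan's principle~\cite{lamport}, and hybrid feedback is the
established remedy in obstacle avoidance~\cite{sanfelice}. Kvalheim and
Koditschek~\cite{kvalheim} and de~Sa and Ames~\cite{desa} derive
Brockett-type necessary conditions for safety from the Euler
characteristic of a candidate safe set, and Kim~\cite{kim} examines the
feasibility assumptions in CBF guarantees. These results rule out
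particular sets or designs. To the author's knowledge, the least
separation achievable by continuous control has not been determined,
even for two constant-speed vehicles.

The proofs borrow three ideas. Projecting a curve on one of its tangents
is the classical way to bound a chord under a curvature constraint; see,
e.g.,~\cite{dubins}. Counting domains of continuity follows Farber's
topological complexity~\cite{farber}, although here the obstruction
comes from the input bounds and disappears at an exact distance. The
volume estimate behind the exponential bound is akin to bounds for
eliminating cycles in a discrete torus~\cite{bklo}.

\subsection{Main Contributions}

The paper makes three contributions. All concern safety; convergence to
a formation is not addressed.

\begin{itemize}
\item For any number of identical two-input unicycles with a common
initial speed, the positions from which a continuous controller can be
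safe for all headings are characterized exactly. They are those
protected by a manoeuvre that measures no position or heading. At
constant speed, the known margin $\ds+4R$ is therefore optimal in this
class.

\item The lower bound is extended to Krasovskii solutions and to convex
barrier certificates that are feasible near their safe set. It gives the
infimal activation radius of a continuous filter, which a filter using
only distances approaches. The threshold is also found for two
constant-speed robots with unequal turn-rate limits.

\item For two identical robots, one stored bit attains the optimum over
all controllers. A team with $\nu$ disjoint conflicts needs at least
$\nu+1$ modes, and $2^{\Omega(\nu)}$ modes under a fixed heading
tolerance. If the only conflicts are disjoint pairs that start beyond
the two-robot optimum, the first count is exact, and $2^\nu$ modes
suffice for small tolerance.
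\end{itemize}

\section{Preliminaries}

\subsection{Notation}

The plane is identified with $\mathbb C$, with imaginary unit $\iota$
and inner product $\langle a,b\rangle=\re(\bar ab)$. The circle is
$\TT=\RR/2\pi\mathbb Z$, and $\mu$ denotes the uniform probability
measure on any torus $\TT^n$.

\subsection{Tools from Topology and Analysis}

\begin{lemma}[Zeros on a Torus]\label{lem:zero}
If $g:\TT^n\to\RR^n$ is continuous, then $\phi+g(\phi)=0$ in $\TT^n$ for
some $\phi\in\TT^n$.
\end{lemma}
\begin{proof}
The map $y\mapsto-g(y\bmod2\pi)$ is continuous and bounded on $\RR^n$.
It sends a large closed ball into itself, so it has a fixed point by
Brouwer's theorem.
\end{proof}

\begin{lemma}[{Approximate Selections
\cite[Secs.~1.4, 1.12]{aubin}}]\label{lem:cellina}
Let $F$ be upper semicontinuous on an open set $\mathcal O$, with
nonempty compact convex values. There are locally Lipschitz maps $f_n$
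whose graphs lie within $1/n$ of the graph of $F$. If solutions of
$\dot X=f_n(X)$ stay in one compact subset of $\mathcal O$ and converge
uniformly along a subsequence, their limit solves $\dot X\in F(X)$.
\end{lemma}

\begin{lemma}[Kneser's Inequality \cite{kneser}]\label{lem:kneser}
Nonempty compact sets $A,Q\subseteq\TT^n$ satisfy
$\mu(A+Q)\ge\min\{1,\mu(A)+\mu(Q)\}$.
\end{lemma}

\section{System Model and Problem Formulation}

\subsection{Unicycle Kinematics}

As in~\cite{source}, robot $i\in\{1,\dots,N\}$ obeys
\begin{equation}\label{eq:model}
\dot p_i=u_ie^{\iota\varphi_i},\qquad \dot\varphi_i=\omega_i,\qquad
\dot u_i=a_i .
\end{equation}
A trajectory $x=(p,\varphi,u)$ is \emph{admissible} if its inputs are
measurable and
\[
|\omega_i|\le\om,\quad a_i\in[a_{\min},a_{\max}],\quad
u_i\in[u_{\min},u_{\max}],
\]
where $\om>0$, $a_{\min}<0<a_{\max}$, and $0<u_{\min}\le u_{\max}$. The
case $u_{\min}=u_{\max}$ is the constant-speed vehicle, with turning
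radius $R=u_{\min}/\om$.

\subsection{Obstacle and Inter-Agent Safety}

Write $r_i=|p_i|$ and $z_{ij}=p_i-p_j$. Given $0<r_{\min}<r_{\max}$ and
$\ds>0$, a trajectory is \emph{safe} if, for all $t\ge0$,
\begin{equation}\label{eq:safe}
r_i\ge r_{\min},\qquad r_i\le r_{\max},\qquad
|z_{ij}|\ge\ds\quad(i\ne j).
\end{equation}
The \emph{free plane} is the variant with only the last constraint.

Fix initial positions $p^0$ satisfying \eqref{eq:safe} and a common
initial speed $u_0\in[u_{\min},u_{\max}]$. The vector $\phi\in\TT^N$ of
initial headings is arbitrary.

\subsection{Continuous Laws and Modes}

A controller is described only by the trajectories it produces, so the
lower bounds hold under any sensing and communication model.

\begin{definition}[Continuous Law]\label{def:law}
A law on a closed set $E\subseteq\TT^N$ assigns to each $\phi\in E$ an
admissible trajectory $x^\phi$ starting at $(p^0,\phi,u_0)$. It is
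\emph{continuous} if $\phi\mapsto x^\phi$ is continuous for uniform
convergence on bounded time intervals, and \emph{safe} if every $x^\phi$
is safe.
\end{definition}

Locally Lipschitz feedback gives a continuous law. So do continuous
feedback maps applied with a fixed sampling period. The controller may
be centralized and time-varying, and it may have internal states whose
initial values depend continuously on $\phi$.

\begin{definition}[Modes]\label{def:modes}
A \emph{safe $k$-mode controller with tolerance $\eta\in[0,\pi)$}
consists of closed sets $E_1,\dots,E_k\subseteq\TT^N$, each carrying a
safe continuous law, such that every cube $\phi+[-\eta,\eta]^N$ lies in
some $E_l$.
\end{definition}

Such a controller reads each initial heading with error at most $\eta$,
chooses a mode that is valid for all consistent headings, and keeps that
choice.

\subsection{Problem Statement}

\begin{problem}\label{prob:main}
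Determine the positions $p^0$ for which a safe continuous law on $\TT^N$
exists. For the other positions, bound the number of modes that safety
requires.
\end{problem}

\section{Control Design}

This section constructs the controllers that will match the lower
bounds. All of them use one manoeuvre.

\subsection{The Loitering Spiral}\label{ssec:spiral}

A robot \emph{loiters left} if it applies $\omega_i=\om$ and brakes
fully until its speed is $u_{\min}$. Its speed and position are then
$\ub(t)$ and $p_i^0+e^{\iota\phi_i}\Gamma(t)$, where
\begin{align*}
\ub(t)&=\max\{u_0+a_{\min}t,\,u_{\min}\},\\
\Gamma(t)&=\int_0^t\ub(s)e^{\iota\om s}\,ds .
\end{align*}
Loitering right replaces $\Gamma$ by its conjugate. Define the
\emph{reach} and the support function of the spiral by
\begin{equation}\label{eq:reach}
\Lambda=\sup_{t\ge0}|\Gamma(t)|,\qquad
H(\psi)=\sup_{t\ge0}\re\bigl(e^{\iota\psi}\Gamma(t)\bigr)\ge0 .
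\end{equation}

\begin{lemma}[Geometry of the Spiral]\label{lem:spiral}
For $|\psi|\le\pi/2$ and $T_\psi=(\pi/2-\psi)/\om$,
\begin{align}
H(\psi)&=\int_0^{T_\psi}\ub(s)\cos(\psi+\om s)\,ds,\label{eq:H}\\
H(\pi-\psi)&\le H(\psi).\label{eq:reflect}
\end{align}
Moreover, $H$ is nonincreasing on $[0,\pi/2]$,
$\Lambda=\max_{\psi\in[-\pi/2,0]}H(\psi)$, and $\Lambda$ is
nondecreasing in $u_0$.
\end{lemma}
\begin{proof}
Fix $t\ge0$ and put
\begin{align*}
S_\pm(s)&=\bigl[\sin(\psi\pm\om\min\{s,t\})-\sin\psi\bigr]/\om,\\
S(s)&=\bigl[\sin(\psi+\om\min\{s,T_\psi\})-\sin\psi\bigr]/\om .
\end{align*}
We claim that $S_\pm\le S$. For $s\ge T_\psi$, the first sine in $S$
equals one. For $s<T_\psi$, an angle within $\om s$ of $\psi$ is at
circular distance at least $\pi/2-\psi-\om s$ from $\pi/2$, so its sine
is at most $\sin(\psi+\om s)$.

Let $M=\max\{t,T_\psi\}$. Since $\ub$ is positive and nonincreasing,
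integration by parts gives
\begin{multline*}
\int_0^M\ub\,(\dot S-\dot S_\pm)\,ds=\ub(M)\,(S-S_\pm)(M)\\
-\int_0^M\dot{\ub}\,(S-S_\pm)\,ds\ \ge\ 0 .
\end{multline*}
The integrals of $\ub\dot S_+$ and $\ub\dot S_-$ are
$\re(e^{\iota\psi}\Gamma(t))$ and $\re(e^{\iota(\pi-\psi)}\Gamma(t))$.
The integral of $\ub\dot S$ is the right side of \eqref{eq:H}. As
$S_+=S$ when $t=T_\psi$, both \eqref{eq:H} and \eqref{eq:reflect}
follow.

The integrand in \eqref{eq:H} is nonnegative and nondecreasing in $u_0$.
As $\psi$ increases in $[0,\pi/2]$, the integrand decreases and the
interval shrinks. The remaining claims follow from these facts,
\eqref{eq:reflect}, and $\Lambda=\sup_\psi H(\psi)$.
\end{proof}

Fix a maximizer $\psi^\star\in[-\pi/2,0]$, and set
$\tau=-\psi^\star/\om$ and $T=\tau+\pi/(2\om)$. Then
$\om|s-\tau|\le\pi/2$ for $s\in[0,T]$, and
\begin{equation}\label{eq:tauT}
\Lambda=\int_0^T\ub(s)\cos\bigl(\om(s-\tau)\bigr)\,ds .
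\end{equation}
At constant speed, $H(\psi)=R(1-\sin\psi)$ and $\Lambda=2R$, and $\tau$
and $T$ are the times of a quarter turn and a half turn.

\begin{definition}[Conflicts]\label{def:conflict}
A constraint in \eqref{eq:safe} is a \emph{conflict} if, respectively,
\begin{gather*}
r_i(0)<r_{\min}+\Lambda,\qquad r_i(0)>r_{\max}-\Lambda,\\
|z_{ij}(0)|<\ds+2\Lambda .
\end{gather*}
Conflicts are \emph{disjoint} if they involve no common robot. The
largest number of pairwise disjoint conflicts is denoted by $\nu$.
\end{definition}

A loitering robot stays within $\Lambda$ of its starting point. Hence,
if all robots loiter, in any directions, every constraint that is not a
conflict holds for all time.

\subsection{A Filter That Uses Only Distances}\label{ssec:filter}

Let $\bar\Lambda$ be the reach for $u_0=u_{\max}$, and let $\epsilon>0$.
Let $m_i$ be the least of the numbers $r_i-r_{\min}-\bar\Lambda$,
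$r_{\max}-r_i-\bar\Lambda$, and $|z_{ij}|-\ds-2\bar\Lambda$ for
$j\ne i$. Let $\chi_i$ be $m_i/\epsilon$ clipped to $[0,1]$. Given
nominal inputs within the actuator limits, apply
\begin{equation}\label{eq:filter}
(a_i,\omega_i)=\chi_i\,(a_i^{\mathrm{nom}},\omega_i^{\mathrm{nom}})
+(1-\chi_i)\,(a_{\min},\om),
\end{equation}
with $a_i$ set to zero when it would push $u_i$ out of
$[u_{\min},u_{\max}]$. Teammates beyond
$R_s=\ds+2\bar\Lambda+\epsilon$ do not affect $\chi_i$.

\begin{proposition}[Safety of the Filter]\label{prop:filter}
If $m_i(0)\ge0$ for all $i$, every trajectory of \eqref{eq:filter} is
safe, whatever the initial headings and admissible initial speeds. If
the nominal input is a Lipschitz state feedback, the resulting law is
continuous.
\end{proposition}
\begin{proof}
Suppose $|z_{ij}(t_1)|<\ds$, and let $t_0<t_1$ be the last time at which
$|z_{ij}|=\ds+2\bar\Lambda$. Both robots loiter on $[t_0,t_1]$. By
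Lemma~\ref{lem:spiral}, each stays within $\bar\Lambda$ of its position
at $t_0$, a contradiction. The same argument applies to the two range
constraints.

With a Lipschitz nominal feedback, the closed loop is a Lipschitz vector
field minus the normal cone of the speed box. The normal cone is maximal
monotone, so solutions exist, and Gr\"onwall's inequality gives
uniqueness and continuous dependence.
\end{proof}

\subsection{A One-Bit Rule for a Pair}

Define
\begin{equation}\label{eq:D0}
D_0=\min_{0\le\psi<\pi/2}\frac{\ds+2H(\psi)}{\cos\psi},
\end{equation}
and let $\psi_0$ attain the minimum. Since $H(0)=\re\Gamma(T_0)$ and
$\im\Gamma(T_0)>0$, we have $D_0\le\ds+2H(0)<\ds+2\Lambda$. At constant
speed, $D_0=(\ds^2+4R\ds)^{1/2}$.

For a pair $\{i,j\}$, rotate coordinates so that $p_j^0-p_i^0=D>0$. Put
$w=e^{\iota\phi_i}-e^{\iota\phi_j}$ and $\sigma(\phi)=\im w$.

\begin{lemma}[Choice of Turning Direction]\label{lem:bit}
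Let $D\ge D_0$ and $\delta=(D-D_0)\cos\psi_0/\Lambda$. The pair keeps
$|z_{ij}|\ge\ds$ for all time if $\sigma\ge-\delta$ and both robots
loiter left, or if $\sigma\le\delta$ and both loiter right.
\end{lemma}
\begin{proof}
By conjugation it suffices to treat left turns, for which
$p_j-p_i=D-w\Gamma$. First let $\sigma\ge0$, so that
$w=|w|e^{\iota\beta}$ with $|w|\le2$ and $\beta\in[0,\pi]$. Choose
$\psi\in[-\psi_0,\psi_0]$ with $\psi+\beta\in[\psi_0,\pi-\psi_0]$.
Lemma~\ref{lem:spiral} gives $H(\psi+\beta)\le H(\psi_0)$, and therefore
\begin{align*}
|D-w\Gamma|&\ge\re\bigl(e^{\iota\psi}(D-w\Gamma)\bigr)\\
&\ge D\cos\psi_0-2H(\psi_0)=\ds+\delta\Lambda .
\end{align*}
If $-\delta\le\sigma<0$, apply this bound to $\re w$. Replacing $\re w$
by $w$ changes $D-w\Gamma$ by at most $\delta\Lambda$.
\end{proof}

\section{Safety and Optimality Analysis}

The analysis first identifies a pattern of headings that forces a
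violation. It then shows that every continuous law produces this
pattern, and extends the argument to discontinuous feedback and to
several modes. The main result collects these bounds.

\subsection{Aligned Trajectories}

\begin{lemma}[Forced Displacement]\label{lem:disp}
On every admissible trajectory with $u_i(0)=u_0$,
\[
\bigl\langle e^{\iota\varphi_i(\tau)},\,p_i(T)-p_i(0)\bigr\rangle
\ge\Lambda .
\]
\end{lemma}
\begin{proof}
The left side equals
$\int_0^Tu_i(s)\cos(\varphi_i(s)-\varphi_i(\tau))\,ds$. We have
$u_i\ge\ub$ and
$|\varphi_i(s)-\varphi_i(\tau)|\le\om|s-\tau|\le\pi/2$. Now use
\eqref{eq:tauT}.
\end{proof}

Let $C$ be a conflict and $I$ the set of its one or two robots. For
$i\in I$ define
\[
q_i(t)=\begin{cases}
-p_i(t)&\text{if $C$ is the obstacle constraint},\\
p_i^0&\text{if $C$ is the geofence constraint},\\
p_j(t)-p_i(t)&\text{if $I=\{i,j\}$}.
\end{cases}
\]
Call a continuous state curve on $[0,T]$ with $p(0)=p^0$
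\emph{nondegenerate} if these vectors never vanish. Say that it
\emph{respects} $C$ if that constraint holds on $[0,T]$. A curve that
respects $C$ is nondegenerate.

Fix once a real argument of each $q_i(0)$. On a nondegenerate curve $x$,
continue it in time to a real argument $\vartheta_i$ of $q_i(T)$. Let
$\Delta_i$ be the increment of a continuous real lift of $\varphi_i$
over $[0,\tau]$, and put
\begin{equation}\label{eq:g}
g^C(x)=(\Delta_i-\vartheta_i)_{i\in I}\in\RR^I .
\end{equation}
Uniformly close paths on the circle have close lifted increments, so
$g^C$ is continuous for uniform convergence of nondegenerate curves.
Call $x$ \emph{aligned} if
\begin{equation}\label{eq:aligned}
\varphi_I(0)+g^C(x)=0\quad\text{in }\TT^I .
\end{equation}
This says that each robot of the conflict heads, at time $\tau$, in the
direction of the later vector $q_i(T)$.

\begin{lemma}[Alignment Forces a Violation]\label{lem:aligned}
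No admissible trajectory with initial speeds $u_0$ is both aligned and
respects $C$.
\end{lemma}
\begin{proof}
Let the trajectory be aligned, and put
$h=e^{\iota\varphi_i(\tau)}=q_i(T)/|q_i(T)|$. For a pair, also
$e^{\iota\varphi_j(\tau)}=-h$. Applying Lemma~\ref{lem:disp} to both
robots gives
\begin{align*}
|z_{ij}(T)|&=\langle h,\,p_j(T)-p_i(T)\rangle\\
&\le\langle h,\,p_j^0-p_i^0\rangle-2\Lambda
\le|z_{ij}(0)|-2\Lambda<\ds .
\end{align*}
For the obstacle,
$r_i(T)=-\langle h,p_i(T)\rangle\le r_i(0)-\Lambda<r_{\min}$. For the
geofence,
$r_i(T)\ge\langle h,p_i(T)\rangle\ge r_i(0)+\Lambda>r_{\max}$.
\end{proof}

The use of two different times is what makes the bound exact. Projection
on the line of sight at time $T$ recovers the whole distance at that
time, so swerving sideways gains nothing.

\subsection{The Lower Bound for Continuous Laws}

\begin{theorem}[Every Conflict Is Violated]\label{thm:cont}
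Let $C$ be a conflict with robot set $I$, and fix the initial headings
of all other robots. Under any continuous law defined for all
$\phi_I\in\TT^I$, the constraint $C$ is violated during $[0,T]$ for a
nonempty open set of $\phi_I$.
\end{theorem}
\begin{proof}
Suppose every $x^\phi$ respects $C$. Then $\phi_I\mapsto g^C(x^\phi)$ is
a continuous map from $\TT^I$ to $\RR^I$. By Lemma~\ref{lem:zero}, some
$x^\phi$ satisfies \eqref{eq:aligned}, contradicting
Lemma~\ref{lem:aligned}. A violation is a strict inequality, so it
persists for nearby headings.
\end{proof}

The proof uses only the constraint $C$, so it also holds in the free
plane.

\begin{corollary}[Least Activation Radius]\label{cor:radius}
Consider two robots in the free plane under a time-invariant state
feedback whose trajectories are admissible, unique, and continuous in
the initial state. Suppose it applies $a_i=\omega_i=0$ whenever
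$|z_{12}|>R_s$. If $R_s<\ds+2\bar\Lambda$, there are unsafe encounters
that start arbitrarily far apart.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:cont} with $u_0=u_{\max}$ and an initial distance
strictly between $\max\{R_s,\ds\}$ and $\ds+2\bar\Lambda$. Under
straight motion the distance is convex in time. On the unsafe trajectory
its initial derivative is therefore negative. Extending both straight
paths backwards gives closed-loop trajectories with arbitrarily large
initial distance.
\end{proof}

Thus the radius used by \eqref{eq:filter} is optimal up to the
arbitrary~$\epsilon$.

\subsection{Discontinuous Feedback and Barrier Certificates}

Sliding-mode estimators and constraints that switch on at a sensing
radius need not give a continuous law. Let $X=(x,\xi)$, where
$\xi\in\RR^m$ holds the controller states and possibly a clock. The
Krasovskii solutions of a locally bounded closed loop $\dot X=f(X)$ are
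the solutions of $\dot X\in F(X)$ with
$F(X)=\bigcap_{\epsilon>0}\overline{\mathrm{co}}\,f(X+\epsilon\mathbb B)$,
where $\mathbb B$ is the unit ball. This $F$ satisfies the hypotheses of
Lemma~\ref{lem:cellina}.

\begin{theorem}[Convex Differential Inclusions]\label{thm:incl}
Let $F$ be as in Lemma~\ref{lem:cellina}, and let
$\xi_0:\TT^N\to\RR^m$ be continuous. Suppose that, up to time $T$, all
solutions of $\dot X\in F(X)$ from the states
$(p^0,\phi,u_0,\xi_0(\phi))$, $\phi\in\TT^N$, stay in one compact set
$K\subset\mathcal O$ and have admissible $x$-components. Then each
conflict is violated during $[0,T]$ by one of these solutions.
\end{theorem}
\begin{proof}
Suppose they all respect a conflict $C$. Take $f_n$ from
Lemma~\ref{lem:cellina}, and let $X_n^\phi$ solve $\dot X=f_n(X)$ from
the same initial states. Let $K'\subset\mathcal O$ be a compact
neighbourhood of $K$. For large $n$, the $f_n$ are uniformly bounded on
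$K'$.

Stop each $X_n^\phi$ when it first reaches $\partial K'$. By the
Arzel\`a--Ascoli theorem, any sequence of stopped curves with
$n\to\infty$ has a uniformly convergent subsequence, with convergent
stopping times. The limit solves the inclusion up to the limiting
stopping time. It therefore stays in $K$ and respects $C$. It follows
that, for all large $n$ and all $\phi$, the curve $X_n^\phi$ remains in
$K'$ on $[0,T]$ and its $x$-component is nondegenerate.

For such $n$, the value of $g^C$ on $X_n^\phi$ is continuous in $\phi$.
Lemma~\ref{lem:zero}, with the headings outside $I$ fixed, gives an
aligned curve $X_n^{\phi_n}$. A subsequence converges to a solution of
the inclusion, which is aligned because $g^C$ is continuous. This
contradicts Lemma~\ref{lem:aligned}.
\end{proof}

\begin{corollary}[Convex Barrier Certificates]\label{cor:cbf}
Let $\mathcal C$ be a compact set of states satisfying \eqref{eq:safe}
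and the speed limits. On an open set $\mathcal O\supset\mathcal C$, let
$x\mapsto\mathcal U(x)$ have closed graph and take nonempty convex
values within the team's input limits. Suppose every trajectory that
starts in $\mathcal C$ and uses inputs in $\mathcal U(x)$ stays in
$\mathcal C$. If $(p^0,\phi,u_0)\in\mathcal C$ for all $\phi$, then
$p^0$ has no conflict.
\end{corollary}
\begin{proof}
Since \eqref{eq:model} is affine in the inputs, the velocities allowed
by $\mathcal U$ form an upper semicontinuous map with nonempty compact
convex values. Apply Theorem~\ref{thm:incl} with $K=\mathcal C$.
\end{proof}

This covers any family of CBF or HOCBF inequalities with continuous
coefficients that is jointly feasible near its safe set. No continuity
of the QP solution is required.

\begin{remark}[Scope for the Filter of \cite{source}]
With exact reconstruction and a fixed rule for resolving the shared
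inputs, the filter of~\cite{source} is a bounded state feedback, however
it is completed where the program is infeasible. By
Theorem~\ref{thm:incl}, its Krasovskii solutions can all be admissible
and safe only if \cite[Assumption~4]{source} accepts no conflict at
speed $u_{\max}$. For pairs, in an annulus with enough room, this
requires
\[
R_s\ge\ds+2\bar\Lambda,\qquad
\gamma_{0,ij}\le
\frac{u_{\max}(\ds+2\bar\Lambda)}{\bar\Lambda(\ds+\bar\Lambda)},
\]
because that assumption accepts a distance $D$ if $D>R_s$ or
$\gamma_{0,ij}(D^2-\ds^2)\ge4Du_{\max}$. The safety theorem
of~\cite{source} assumes feasibility and is not contradicted. Its
range-only implementation also stores one sign per robot, initialized
discontinuously from the heading. That initial phase lies outside
Theorems~\ref{thm:cont} and~\ref{thm:incl}.
\end{remark}

\subsection{Unequal Turn-Rate Limits}

The two reaches in $\ds+2\Lambda$ add because both robots attain them at
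the same time. The next result shows what changes when they do not.

\begin{proposition}[Two Unequal Robots]\label{prop:unequal}
Consider two robots in the free plane with constant speeds $u_i>0$,
turn-rate limits $\om_i>0$, and turning radii $R_i=u_i/\om_i$. Put
\begin{align*}
\lambda_i(t)&=u_i\int_{-t/2}^{t/2}\cos\bigl(\min\{\om_i|s|,\pi\}\bigr)\,ds,\\
D^\star&=\ds+\max_{t\ge0}\,[\lambda_1(t)+\lambda_2(t)] .
\end{align*}
A safe continuous law on $\TT^2$ exists if the initial distance $D$
exceeds $D^\star$, and none exists if $D<D^\star$. Moreover,
$D^\star\le\ds+2R_1+2R_2$, with equality exactly when $\om_1=\om_2$.
\end{proposition}
\begin{proof}
The function $\lambda_i$ equals $2R_i\sin(\om_it/2)$ for
$t\le2\pi/\om_i$ and decreases linearly afterwards. Its maximum $2R_i$
is attained only at $t=\pi/\om_i$, which proves the last claim.

For the lower bound, let $T$ maximize $\lambda_1+\lambda_2$ and let
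$\tau=T/2$. The proof of Lemma~\ref{lem:disp} gives the bound
$\lambda_i(T)$ in place of $\Lambda$. The proofs of
Lemma~\ref{lem:aligned} and Theorem~\ref{thm:cont} then apply with
$\lambda_1(T)+\lambda_2(T)$ in place of $2\Lambda$.

For the upper bound, measure the heading of robot $i$ from the initial
direction to the other robot, and let $\theta\in(-\pi,\pi]$ be its
initial value. Let $c_i(s)$ be $\om_is$ clipped to $[-\pi,\pi]$. For
small $\epsilon>0$, choose a continuous delay $\rho(\theta)\ge0$ that
vanishes on $[-\pi+\epsilon,\pi]$ and tends to infinity as
$\theta\downarrow-\pi$. Use the heading
\[
\theta_i(t)=\max\bigl\{\theta-\om_it,\
c_i\bigl(t+\theta/\om_i-\rho(\theta)\bigr)\bigr\}.
\]
It starts at $\theta$ and is $\om_i$-Lipschitz. It is constantly $\pi$
for $\theta=\pi$, and tends locally uniformly to $-\pi$ as
$\theta\downarrow-\pi$. The law is therefore continuous on the circle.

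The first term of the maximum can exceed the second only for
$t<\epsilon/\om_i$. Also, $\cos c_i$ is even and nonincreasing in $|s|$,
so its integral over an interval of length $t$ is largest when the
interval is centred at zero. Hence
$u_i\int_0^t\cos\theta_i\,ds\le\lambda_i(t)+2\epsilon R_i$. Projecting
on the initial line of sight gives
$|z_{12}(t)|\ge\ds+D-D^\star-2\epsilon(R_1+R_2)$, which exceeds $\ds$
for small $\epsilon$.
\end{proof}

\subsection{Lower Bounds for Controllers with Modes}

We return to identical robots. The first bound holds for every
controller.

\begin{lemma}[Head-On Limit]\label{lem:headon}
If two robots start head-on at speed $u_0$ and distance $D<D_0$, every
admissible trajectory violates $|z_{ij}|\ge\ds$.
\end{lemma}
\begin{proof}
Take $p_j^0-p_i^0=D$, $\phi_i=0$, and $\phi_j=\pi$, and suppose the
constraint holds. Let $\vartheta(t)$ be the continuous argument of
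$p_j-p_i$ with $\vartheta(0)=0$. By the intermediate value theorem,
$\om t_1+|\vartheta(t_1)|=\pi/2$ for some $t_1>0$. Put
$\psi=|\vartheta(t_1)|<\pi/2$, so that $t_1=T_\psi$. For $s\le t_1$,
both $\varphi_i(s)$ and $\varphi_j(s)-\pi$ are within
$\psi+\om s\le\pi/2$ of $\vartheta(t_1)$. Projecting on
$e^{\iota\vartheta(t_1)}$ and using \eqref{eq:H} gives
\[
\ds\le|z_{ij}(t_1)|\le D\cos\psi-2H(\psi).
\]
Hence $D\ge D_0$ by \eqref{eq:D0}.
\end{proof}

\begin{lemma}[Volume of One Mode]\label{lem:volume}
Let a closed set $E\subseteq\TT^N$ carry a continuous law whose
trajectories respect $n$ pairwise disjoint conflicts. Then, for
$0\le\eta<\pi$,
\[
\mu\bigl\{\phi:\ \phi+[-\eta,\eta]^N\subseteq E\bigr\}
\le(1-\eta^2/\pi^2)^n .
\]
\end{lemma}
\begin{proof}
Let $I_1,\dots,I_n$ be the robot sets of the conflicts, and let $Q_l$ be
the cube $[-\eta,\eta]^{I_l}$ in the coordinates $I_l$. Define nested
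closed sets by $E^{(0)}=E$ and
$E^{(l)}=\{\phi:\phi+Q_l\subseteq E^{(l-1)}\}$. The set in the statement
is contained in $E^{(n)}$.

Fix the coordinates outside $I_l$, and let $A,B\subseteq\TT^{I_l}$ be
the sections of $E^{(l)}$ and $E^{(l-1)}$. Then $A+Q_l\subseteq B$. By
Theorem~\ref{thm:cont}, $B$ is a proper closed subset of $\TT^{I_l}$, so
$\mu(B)<1$. If $A$ is nonempty, Lemma~\ref{lem:kneser} and
$\mu(Q_l)\ge\eta^2/\pi^2$ give
\[
\mu(A)\le\mu(B)-\eta^2/\pi^2\le(1-\eta^2/\pi^2)\,\mu(B).
\]
The outer inequality is trivial if $A$ is empty. By Fubini's theorem,
$\mu(E^{(l)})\le(1-\eta^2/\pi^2)\,\mu(E^{(l-1)})$ for each $l$.
\end{proof}

The lemma also shows that violations are typical in large teams whose
sensitivity to headings stays bounded.

\begin{corollary}[Random Headings]\label{cor:random}
Suppose a continuous law on $\TT^N$ makes each $p_i(t)$, $t\le T$, an
$L$-Lipschitz function of $\phi$ in the maximum metric. Let
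$0<\epsilon<\min\{\ds,2\pi L\}$, and let $n$ disjoint pairs start closer
than $\ds+2\Lambda-\epsilon$. For independent uniform headings, the
probability of safety is at most $(1-\epsilon^2/(2\pi L)^2)^n$.
\end{corollary}
\begin{proof}
These pairs remain conflicts when $\ds$ is replaced by $\ds-\epsilon$.
Let $E$ be the closed set of headings for which the relaxed constraints
hold on $[0,T]$. If $x^\phi$ is safe, then
$\phi+[-\eta,\eta]^N\subseteq E$ for $\eta=\epsilon/(2L)$. Apply
Lemma~\ref{lem:volume}.
\end{proof}

\subsection{Main Result}

\begin{theorem}[Exact Margins and Mode Counts]\label{thm:main}
Consider $N$ identical robots \eqref{eq:model} with initial positions
$p^0$ satisfying \eqref{eq:safe} and common initial speed $u_0$.
\begin{enumerate}[label=\textnormal{(\roman*)},leftmargin=*]
\item A safe continuous law on $\TT^N$ exists if and only if, for all
$i$ and all $j\ne i$,
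\begin{gather*}
r_{\min}+\Lambda\le r_i(0)\le r_{\max}-\Lambda,\\
|z_{ij}(0)|\ge\ds+2\Lambda .
\end{gather*}
In that case loitering left is such a law, and it is also safe for all
admissible initial speeds at most $u_0$.

\item Every safe $k$-mode controller with tolerance $\eta$ has
\[
k\ge\max\bigl\{\nu+1,\ (1-\eta^2/\pi^2)^{-\nu}\bigr\}.
\]

\item If some pair starts closer than $D_0$, no law on $\TT^N$ is safe,
continuous or not. If the only conflict is one pair at distance at least
$D_0$, two modes suffice for $\eta=0$.

\item Suppose the conflicts are exactly $\nu$ disjoint pairs, each at
distance at least $D>D_0$, and let $\delta=(D-D_0)\cos\psi_0/\Lambda$.
For $\eta=0$, the least number of modes is $\nu+1$. For
$\eta\le\delta/2$, it is at most $2^\nu$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The conditions say that there is no conflict. They are necessary by
Theorem~\ref{thm:cont}. They are sufficient by \eqref{eq:reach} and the
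monotonicity of $\Lambda$ in Lemma~\ref{lem:spiral}.

(ii) The $k$ sets $\{\phi:\phi+[-\eta,\eta]^N\subseteq E_l\}$ cover
$\TT^N$, so Lemma~\ref{lem:volume} gives the exponential bound.

Now suppose $k\le\nu$. Choose disjoint conflicts $C_1,\dots,C_k$ with
robot sets $I_1,\dots,I_k$, and let $x_l^\phi$ denote the law of mode
$l$. The map $\phi\mapsto g^{C_l}(x_l^\phi)$ is continuous on the closed
set $E_l$. By Tietze's theorem it extends to a continuous map
$\TT^N\to\RR^{I_l}$. Use these extensions as the $I_l$-components of one
map $g:\TT^N\to\RR^N$, with all other components zero.
Lemma~\ref{lem:zero} gives $\phi$ with $\phi+g(\phi)=0$. This $\phi$
lies in some $E_l$, and then $x_l^\phi$ is aligned for $C_l$. As it is
also safe, Lemma~\ref{lem:aligned} is contradicted.

(iii) The first claim is Lemma~\ref{lem:headon}. For the second, let all
robots loiter left on $\{\sigma\ge0\}$ and right on $\{\sigma\le0\}$,
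and apply Lemma~\ref{lem:bit}.

(iv) Let all robots loiter, those outside the conflicts to the left.
Only the $\nu$ pairs need attention. Let $\sigma_l(\phi)$ be the
quantity $\sigma$ of Lemma~\ref{lem:bit} for pair $l$. Choose disjoint
nonempty open intervals $J_0,\dots,J_\nu\subset(-\delta,\delta)$ and put
\[
E_m=\{\phi:\ \sigma_l(\phi)\notin J_m\text{ for all }l\}.
\]
These closed sets cover $\TT^N$, because $\nu$ numbers cannot meet
$\nu+1$ disjoint intervals. On $E_m$, let pair $l$ turn left if
$\sigma_l$ lies above $J_m$, and right if it lies below. The choice is
locally constant on $E_m$, so the law is continuous. It is safe by
Lemma~\ref{lem:bit}. Together with (ii), this gives the count $\nu+1$.

For positive tolerance, use one mode for each $s\in\{-1,1\}^\nu$, on the
set where $s_l\sigma_l\ge-\delta$ for all $l$, with pair $l$ turning
left exactly when $s_l=1$. Each $\sigma_l$ changes by at most
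$2\eta\le\delta$ between the centre of a cube and any of its points. The
signs of the $\sigma_l$ at the centre thus select a mode containing the
whole cube.
\end{proof}

\section{Numerical Results}

The numbers below are evaluations of the formulas above; no simulation
is involved. Suppose $u_0+\pi a_{\min}/\om\ge u_{\min}$, so that braking
lasts at least a half turn, and put $\kappa=|a_{\min}|/(u_0\om)$. For
$|\psi|\le\pi/2$, \eqref{eq:H} gives
\[
H(\psi)=\frac{u_0}{\om}\Bigl[1-\sin\psi
-\kappa\Bigl(\frac\pi2-\psi-\cos\psi\Bigr)\Bigr].
\]
The maximum is at $\psi^\star=2\arctan\kappa-\pi/2$, and
\begin{equation}\label{eq:closed}
\Lambda=\frac{2u_0}{\om}\Bigl(1-\kappa\arctan\frac1\kappa\Bigr).
\end{equation}

\begin{table}[t]
\centering
\caption{Least initial separation of two robots over all headings}
\label{tab:margins}
\begin{tabular}{lcc}
\toprule
Vehicle & Continuous law & One bit\\
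\midrule
Robots of \cite{source} at top speed & $1.65$ m & $0.73$ m\\
Constant speed, $R=50$ m, $\ds=2$ m & $202$ m & $20.1$ m\\
\bottomrule
\end{tabular}
\end{table}

The simulations of~\cite{source} use speeds in $[0.05,1.5]$~m/s,
$a_{\min}=-1$~m/s$^2$, $\om=3$~rad/s, and $\ds=0.25$~m. At top speed,
$\kappa=2/9$ and \eqref{eq:closed} gives $\bar\Lambda\approx0.70$~m. The
sensing radius used there, $R_s=1.50$~m, is below
$\ds+2\bar\Lambda\approx1.65$~m. By Corollary~\ref{cor:radius}, no
continuous time-invariant state-feedback filter that activates at this
radius protects all straight top-speed encounters. The annulus, of width
$1.20$~m, is also narrower than $2\bar\Lambda\approx1.40$~m, so at top
speed it contains no conflict-free position. The runs reported
in~\cite{source} start from particular headings at a lower speed and are
consistent with these limits.

Table~\ref{tab:margins} compares $\ds+2\Lambda$ with $D_0$. At constant
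speed their ratio grows like $2\sqrt{R/\ds}$, so the cost of continuity
is unbounded for vehicles that turn widely relative to their size.

\section{Conclusion}

For identical unicycles that must be safe from every heading, a
continuous controller needs exactly the margins of blind braking and
turning. Better estimation, more communication, and other convex barrier
conditions do not lower them. A stored decision does: one bit is optimal
for a pair, while the number of modes must grow with the number of
disjoint conflicts. Three questions remain open: the exact threshold for
prescribed unequal initial speeds with braking, the exact mode count
when conflicts overlap, and whether the optimal margins are compatible
with convergence to a circumnavigation formation.

\end{document}
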